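\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remx}{Remark}[section]
\newenvironment{rem}{\begin{remx}}{\hfill$\diamond$\end{remx}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\bar\lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ech}{\varepsilon_{\mathrm{ch}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Root Selection for Bridge Divergences:\\
Sharp Contamination Thresholds for the Chain Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logarithmic density power divergence (LDPD, or $\gamma$-divergence) has a local minimizer with almost no bias under heavy but remote contamination. Its global minimizer is degenerate, so the useful root has to be selected. Kuchibhotla, Mukherjee and Basu proposed to reach it along a bridge of divergences that starts at the density power divergence (DPD), and conjectured that this chain always ends at the root nearest to the true parameter. We disprove the conjecture, and we determine how much of it is true in the $d$-variate normal model with unknown mean and covariance under arbitrary contamination. We first find, for every dimension and every tuning parameter $\alpha$, the exact contamination level at which all LDPD roots can disappear. We then prove that the chain is correct for every contaminating distribution up to a level of order $\min\{\alpha,1/(\alpha d)\}(1+\alpha)^{-d/2}$, and no further. The threshold is obtained exactly when $\alpha^2d$ is large, and with its sharp constant $e^2/8$ when $\alpha^2d$ is small. At the best $\alpha$ it is asymptotic to $e/(4d)$, while no continuous and bounded selection of roots of any weighted covariance equation can go beyond $1/d$.
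\end{abstract}

\section{Introduction}\label{sec:intro}
Weighting observations by a power of the model density is a standard way to obtain robust estimators without smoothing the data. Let $\{f_\theta\}$ be a parametric family and $G$ the distribution of the data. For $\alpha\in(0,1]$ put
\[
a=\frac{\alpha}{1+\alpha},\qquad t_1(\theta)=\int f_\theta^{1+\alpha},\qquad t_2(\theta)=\int f_\theta^\alpha\,dG .
\]
The density power divergence (DPD) of \cite{bhhj98} fits the model by minimizing $t_1-t_2/a$. The logarithmic density power divergence (LDPD) of \cite{jhhb01}, whose estimating equation goes back to \cite{wind95}, minimizes $\log t_1-a^{-1}\log t_2$. Multiplying $G$ by a constant does not move the minimizers of the second objective. Remote outliers therefore cause almost no bias even when they are numerous \citep{fe08,fuji13}.

\cite{kmb17} showed that this advantage does not belong to the global minimizer: in a location-scale model the sample LDPD objective is unbounded below. The useful estimator is one of possibly many local minimizers, and nothing in the objective identifies it. To find it they joined the two divergences by the bridge objectives
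\begin{equation}\label{eq:bridge}
M_\lambda(\theta)=\frac1\bl\left\{\log(\lambda+\bl t_1(\theta))-\frac1a\log(\lambda+\bl t_2(\theta))\right\},\qquad \bl=1-\lambda,\quad 0\le\lambda\le1 .
\end{equation}
Here $M_0$ is the LDPD objective, and the limit $M_1$ is the DPD objective up to an additive constant. Their \emph{chain algorithm} starts at the global minimizer of the sample version of $M_1$, lowers $\lambda$ in small steps, and moves at each step to the nearest local minimizer. Suppose that
\begin{equation}\label{eq:gross}
G=(1-\eps)F_{\theta_*}+\eps\Delta .
\end{equation}
Their Conjecture 6.1 asserts that, whenever the minimum DPD estimator satisfies the conditions for asymptotic normality, the chain consistently estimates the LDPD root nearest to $\theta_*$, and that this root is the one with small latent bias. As in their paper, a \emph{root} is a local minimizer.

Existing theory does not decide the conjecture. Perturbation arguments for $M$-functionals, such as those of \cite{clarke83}, give a locally unique root in a neighbourhood of the model whose size is not specified. The uniqueness theorems of \cite{tt00} for redescending functionals of location and scatter require symmetry, which contamination destroys. \cite{zmsx22} prove uniqueness of the stationary point under small gross error contamination for nonconvex regression losses, but with the scale held fixed. Recent work places the bridge in a larger class of $M$-estimators \citep{kob25}, or studies efficiency and breakdown of global minimizers of related divergences \citep{roy26}. We know of no result that says how much contamination the useful LDPD root survives, or when the chain finds it.

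We answer both questions for the normal model $N_d(\mu,\Sigma)$, with both parameters unknown and no restriction on $\Delta$. Two levels of contamination govern the answer:
\begin{equation}\label{eq:levels}
\eps_0=\left[1+\frac{\alpha(d+2)}2\left\{(1+\alpha)\Big(1+\frac2d\Big)\right\}^{d/2}\right]^{-1},
\qquad
\eps_1=\frac{\alpha}{(1+\alpha)^{1+d/2}} .
\end{equation}
The second is the mass of an atom beyond which the DPD objective is unbounded; for $d=1$ it appears in \cite{bhhj98}. Our results are the following.
\begin{enumerate}
\item The level $\eps_0$ is the exact breakdown point of the best LDPD root. Below it there is always a root in a fixed compact set. Above it, inner contamination can remove every stationary point (Theorem \ref{thm:exist}).
\item The conjecture is false. It fails in the model $N(\mu,\sigma^2)$ with arbitrarily little contamination, although the minimum DPD estimator is asymptotically normal and the chain follows a continuous path (Theorem \ref{thm:fail}).
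\item Let $\ech$ be the level up to which the conclusion of the conjecture holds for \emph{every} $\Delta$. With absolute constants $c,C_1>0$,
\[
c\min(\eps_0,\eps_1)\le\ech\le\min(\eps_0,\eps_1)\quad\text{for all $\alpha$ and $d$},
\]
\[
\ech=\eps_0\quad\text{if }\alpha^2d\ge C_1,\qquad\qquad
\ech\sim\frac{e^2}8\,\eps_1\quad\text{as }\alpha^2d\to0
\]
(Theorem \ref{thm:main}). In the first of these two regimes the chain is right as long as a root is guaranteed to exist. If only remote contamination is allowed, the threshold is exactly $\eps_1$ for all $\alpha$ and $d$ (Theorem \ref{thm:remote}).
\item The largest value of $\ech$ over $\alpha$ is asymptotic to $e/(4d)$. No continuous and bounded choice of roots of any weighted covariance equation tolerates more than $1/d$ (Theorem \ref{thm:barrier}). The chain is thus asymptotically within the factor $4/e$ of the limit for all such methods.
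\end{enumerate}

Section \ref{sec:stat} develops the inequalities on which all the proofs rest, and Section \ref{sec:ends} treats the two ends of the bridge. Section \ref{sec:chain} passes from populations to samples and deals with remote contamination. Arbitrary contamination is the subject of Section \ref{sec:pos}, and the counterexample is in Section \ref{sec:neg}. Section \ref{sec:range} assembles the thresholds, and Section \ref{sec:con} says what remains open.

\section{Stationary Points of the Bridge Divergences}\label{sec:stat}
From now on $\theta=(\mu,\Sigma)$ ranges over the set $\Theta$ of all means in $\R^d$ and positive definite covariance matrices, and $F_\theta=N_d(\mu,\Sigma)$. We write $F_*=F_{\theta_*}$, and $G$ is given by \eqref{eq:gross} with $0\le\eps<1$ and $\Delta$ any probability measure. Put
\[
Q=\alpha\Sigma^{-1},\qquad s(x)=\tfrac12(x-\mu)^\top Q(x-\mu),\qquad V=\tfrac12\log\det Q,\qquad Z=\int e^{-s}\,dG .
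\]
Then $\log t_1=\alpha V+\text{const}$. We shall use the ratios
\[
z=\frac{t_2}{t_1}=(1+\alpha)^{d/2}Z,\qquad z_*=(1+\alpha)^{d/2}\int e^{-s}\,dF_*,\qquad T=\frac{t_1(\theta)}{t_1(\theta_*)} .
\]
The first is the ratio by which \cite{kf15} estimate the proportion of clean data.

Nearness to $\theta_*$ is measured by the Kullback--Leibler divergence $K(\theta_*,\theta)=\int f_{\theta_*}\log(f_{\theta_*}/f_\theta)$, which does not depend on the parametrization. Let $r_1,\dots,r_d$ be the eigenvalues of $R=\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}$, and let $u=\Sigma^{-1/2}(\mu_*-\mu)$. Gaussian integration gives
\begin{equation}\label{eq:gauss}
\begin{gathered}
K=\frac12\sum_j(r_j-1-\log r_j)+\frac12|u|^2,\qquad T=\prod_j r_j^{\alpha/2},\\
z_*=\prod_j\{1+a(r_j-1)\}^{-1/2}\exp\left\{-\frac\alpha2u^\top(I+\alpha R)^{-1}u\right\}.
\end{gathered}
\end{equation}
A positive lower bound on $z_*$ bounds the $r_j$ above. A positive lower bound on $T$ then bounds them below, and $u$ is bounded as well. Hence
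\begin{equation}\label{eq:compact}
\{\theta:z_*\ge c,\ T\ge c\}\ \text{is compact in $\Theta$ for every }c>0 .
\end{equation}

Let $\nu$, $N$ and $H$ be the probability measures proportional to $e^{-s}G$, $e^{-s}F_*$ and $e^{-s}\Delta$. Then
\[
\nu=\frac{N+\rho H}{1+\rho},\qquad \rho=\frac{\eps\int e^{-s}d\Delta}{(1-\eps)\int e^{-s}dF_*},
\]
so $\rho$ is the odds of contamination after weighting. \emph{The symbol $\E$ always denotes expectation under $H$.} With
\[
W=\E e^{s}=\Big(\int e^{-s}d\Delta\Big)^{-1}\ge1,\qquad \omega=(1+\alpha)^{d/2}\frac{\eps}{1-\eps},
\]
we have at every $\theta$ the identities
\begin{equation}\label{eq:ident}
\omega=\rho Wz_*,\qquad z=(1-\eps)(1+\rho)z_* .
\end{equation}

We call a local minimizer \emph{nondegenerate} if its Hessian is positive definite. For a polynomial $q(y)=y^\top By+b^\top y$ with $B$ symmetric, let $\|q\|^2=2\tr B^2+|b|^2$. This is its variance under $N_d(0,I)$.

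\begin{lem}\label{lem:stat}
Let $p=\lambda/(\lambda+\bl t_1)$ and
\begin{equation}\label{eq:tau}
\tau=a\{1+\alpha p(1-1/z)\},\qquad \chi=\alpha(\alpha-\tau)p(1-a/z).
\end{equation}
Then $\theta$ is stationary for $M_\lambda$ if and only if $\nu$ has mean $\mu$ and covariance $\tau Q^{-1}$. In that case $0<\tau<\alpha$. In the standardized coordinates $y=\tau^{-1/2}Q^{1/2}(x-\mu)$, the Hessian of $M_\lambda$ is, in a suitable chart, a positive multiple of the quadratic form
\begin{equation}\label{eq:hess}
\mathcal H(q)=\|q\|^2-\tau\Var_\nu q+\frac\chi\tau(\tr B)^2 .
\end{equation}
The same holds when $\Delta$ is replaced by the zero measure.
\end{lem}
\begin{proof}
Put $w_i=t_i/(\lambda+\bl t_i)$ and $p_i=\lambda w_i/t_i$, so that $p_1=p$. We have $w_1/w_2=1+p(1/z-1)$, and therefore $\alpha-\tau=a\alpha w_1/w_2>0$. Differentiating \eqref{eq:bridge} gives
\begin{equation}\label{eq:grad}
-\frac a{w_2}\nabla M_\lambda=\tau\nabla V+\nabla\log Z=\tau\nabla V-\int\nabla s\,d\nu .
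\end{equation}
The components in $\mu$ and $Q$ vanish exactly when $\nu$ has the stated moments. Its covariance is nonsingular, so $\tau>0$.

At a stationary point $\nabla\log t_2=(\alpha-\tau)\nabla V$. Since $\nabla\log w_i=p_i\nabla\log t_i$ and $p_2(\alpha-\tau)=a\alpha p/z$, we obtain $\nabla\tau=-\chi\nabla V$. The derivative of \eqref{eq:grad} is thus $\tau\nabla^2V+\nabla^2\log Z-\chi\nabla V\nabla V^\top$. In standardized coordinates use the chart $Q=\tau I-2B$, $\mu=Q^{-1}b$. Up to additive constants,
\[
V=\tfrac12\log\det(\tau I-2B),\qquad \log Z=\log\int e^q\,d\nu-\tfrac12b^\top Q^{-1}b .
\]
At $q=0$ the first two derivatives of $V$ are $-\tr B/\tau$ and $-2\tr B^2/\tau^2$. The second derivative of $\log Z$ is $\Var_\nu q-|b|^2/\tau$. So the derivative of \eqref{eq:grad} is the form $-\mathcal H/\tau$.
\end{proof}

\begin{rem}
For the LDPD, $\tau=a$. Thus, if $(\mu,\Sigma)$ is stationary for any bridge objective, then $(\mu,\alpha'\Sigma/\alpha)$ is stationary for the LDPD with tuning parameter $\alpha'=\tau/(1-\tau)$. As far as location and shape are concerned, moving along the bridge amounts to changing the tuning parameter of the LDPD.
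\end{rem}

The next lemma controls an arbitrary contaminating distribution through a few scalars. Part (b) is the main inequality. It is an equality for a point mass at $\mu_*$.

\begin{lem}\label{lem:key}
At a stationary point of $M_\lambda$, use standardized coordinates, write $N=N_d(m,S)$, and put
\[
D=\rho(1+\rho)\E|y|^2=2\rho(1+\rho)\E s/\tau .
\]
\begin{enumerate}[label=(\alph*)]
\item We have $m=-\rho\E y$ and $S=(1+\rho)I-P$, where $P=\rho\E yy^\top+mm^\top\succeq0$ and $\tr P\le D$. Moreover $I-\tau S\succ0$, and
\[
F_\theta=N_d\big(0,(\alpha/\tau)I\big),\qquad F_*=N_d\big((I-\tau S)^{-1}m,\ S(I-\tau S)^{-1}\big).
\]
\item If $\tau(1+\rho)<1$, then
\begin{equation}\label{eq:key}
z_*\ge\left\{\frac{1-\tau(1+\rho)}{1-a}\right\}^{d/2}.
\end{equation}
In particular, $z_*\ge(1-\alpha\rho)^{d/2}$ if $\tau\le a$ and $\alpha\rho<1$.
\item If $\tau\ge a$, then $z_*\le e^{\alpha D/2}$.
\item The point is a nondegenerate local minimizer if
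\begin{equation}\label{eq:Gamma}
\Gamma:=\frac{\tau\rho}{1-\tau}\left\{\frac{d+2}2+\frac{2\E s^2}{\tau^2}+2\sqrt{\frac{\E s}\tau}\right\}+\frac{d\max(-\chi,0)}{2\tau(1-\tau)}<1 .
\end{equation}
\item If $\lambda=0$ and the point is a local minimizer, then $\alpha\rho(d+2)/2\le1+3\alpha D$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The measure $\nu$ has mean $0$ and covariance $I$, which gives $m$ and $S$. Also $|m|^2\le\rho^2\E|y|^2$. The remaining statements follow from $Q=\tau I$ and $F_*\propto e^{\tau|y|^2/2}N$.

(b) Put $\zeta=\tau m^\top(I-\tau S)^{-1}m$. Since $\int e^{-s}dF_*=1/\int e^{s}dN$,
\begin{equation}\label{eq:zstar}
(1-a)^dz_*^2=\det(I-\tau S)\,e^{-\zeta}.
\end{equation}
The right side is at least $\det(I-\tau S)(1-\zeta)=\det\{I-\tau(S+mm^\top)\}$, and $S+mm^\top\preceq(1+\rho)I$ by (a).

(c) By \eqref{eq:zstar}, $z_*^2\le(1-a)^{-d}\det(I-aS)=\det\{I+\alpha(I-S)\}\le e^{\alpha\tr(I-S)}\le e^{\alpha D}$.

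(d) The polynomial $\bar q=q-\tr B$ has mean zero under $\nu$, so its mean under $N$ is $-\rho\E\bar q$. Consequently
\begin{equation}\label{eq:var}
\rho(\E\bar q)^2\le\Var_\nu q-\frac{\Var_Nq}{1+\rho}=\frac{\rho^2(\E\bar q)^2+\rho\E\bar q^2}{1+\rho}\le\rho\E\bar q^2 .
\end{equation}
The Cauchy--Schwarz inequality gives
\[
\bar q(y)^2\le\|q\|^2\left\{\tfrac12\tr(yy^\top-I)^2+|y|^2\right\}=\tfrac12\|q\|^2(|y|^4+d).
\]
With $S'=S+mm^\top\preceq(1+\rho)I$, we also have
\begin{align*}
\Var_Nq&=2\tr(BSBS)+(2Bm+b)^\top S(2Bm+b)\\
&\le2\tr(BS'BS')+4b^\top SBm+b^\top Sb\ \le\ (1+\rho)\big(1+\rho+\sqrt2|m|\big)\|q\|^2 .
\end{align*}
Finally $|y|^2=2s/\tau$, $|m|\le\rho(2\E s/\tau)^{1/2}$ and $(\tr B)^2\le d\|q\|^2/2$. Substitution in \eqref{eq:hess} yields $\mathcal H(q)\ge(1-\tau)(1-\Gamma)\|q\|^2$.

(e) Take $q=|y|^2$. Here $\tau=a$ and $\chi=0$, so $\Var_\nu q\le2d/a=2d+2d/\alpha$. By \eqref{eq:var} and (a),
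\[
\Var_\nu q\ge\frac{2\tr S^2}{1+\rho}+\rho(d-\E|y|^2)^2\ge2(1+\rho)d-4D+\rho d^2-2dD\ge2d+\rho d(d+2)-6dD .
\]
Comparing the two bounds proves (e).
\end{proof}

The case $\rho=0$ will be needed several times. There $m=0$ and $S=I$, so a stationary point satisfies
\begin{equation}\label{eq:clean}
\mu=\mu_*,\qquad Q=\frac\tau{1-\tau}\Sigma_*^{-1},\qquad z=(1-\eps)\Big(\frac{1-\tau}{1-a}\Big)^{d/2}.
\end{equation}
If $\eps=0$ and $\tau\ne a$, then $z-1$ has the sign of $\tau-a$ by \eqref{eq:tau} and the opposite sign by \eqref{eq:clean}. Hence \emph{for $\eps=0$ the only stationary point of each $M_\lambda$ is $\theta_*$}.

\section{Breakdown at the Two Ends of the Bridge}\label{sec:ends}
The function $\rho(1-\alpha\rho)^{d/2}$ on $[0,1/\alpha]$ attains its maximum $\omega_0$ at $\rho_0$, where
\[
\rho_0=\frac2{\alpha(d+2)},\qquad z_0=\Big(\frac d{d+2}\Big)^{d/2}\ge\frac1e,\qquad \omega_0=\rho_0z_0 .
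\]
The inequality $\omega<\omega_0$ is the same as $\eps<\eps_0$.

\begin{thm}[Breakdown Point of the Best LDPD Root]\label{thm:exist}
If $\eps<\eps_0$, there is a compact subset of $\Theta$ which, for every $\Delta$, contains a local minimizer of $M_0$. If $\eps>\eps_0$ and $\Delta$ is the point mass at $\mu_*$, then $M_0$ has no stationary point.
\end{thm}
\begin{proof}
Up to a constant, $M_0=-\Phi/a$ with $\Phi=aV+\log Z$. Maximize $\Phi$ over the closed set $\{z_*\ge z_0\}$, which contains $\theta_*$. We have $\Phi\le aV$, and $\Phi(\theta_*)$ is bounded below uniformly in $\Delta$. So $T$ is bounded below where $\Phi\ge\Phi(\theta_*)$. By \eqref{eq:compact} a maximizer exists, and it lies in a compact set that does not depend on $\Delta$. By \eqref{eq:ident} it satisfies $\rho\le\omega/z_0<\rho_0$.

Suppose that $z_*=z_0$ at this maximizer. The gradient of $z_*$ does not vanish, as is seen by scaling $Q$. Thus $\nabla\Phi+\kappa\nabla\log z_*=0$ for some $\kappa\ge0$. As in \eqref{eq:grad}, this says that
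\[
\frac{\nu+\kappa N}{1+\kappa}=\frac{N+\rho'H}{1+\rho'},\qquad\text{where }\rho'\le\rho,
\]
has mean $\mu$ and covariance $\tau'Q^{-1}$ with $\tau'=a/(1+\kappa)\le a$. The proof of \eqref{eq:key} used only these moment conditions. It therefore gives
\[
z_*\ge(1-\alpha\rho')^{d/2}>(1-\alpha\rho_0)^{d/2}=z_0,
\]
a contradiction. So the maximizer is interior, and it is a local minimizer of $M_0$.

For the second assertion we may take $F_*=N_d(0,I)$, since the stationary points of $M_0$ are affine equivariant. The mean of $\nu$ is then $(1+\rho)^{-1}(I+Q)^{-1}Q\mu$, which equals $\mu$ only if $\mu=0$. At a stationary point, therefore, $H$ is the point mass at $y=0$, and $W=1$, $m=0$, $S=(1+\rho)I$. Lemma \ref{lem:key}(a) gives $\alpha\rho<1$. By \eqref{eq:ident} and \eqref{eq:zstar}, $\omega=\rho(1-\alpha\rho)^{d/2}\le\omega_0$, which contradicts $\eps>\eps_0$.
\end{proof}

At the other end of the bridge, minimizing $M_1$ is the same as maximizing $T(z-a)$. If $G$ has an atom of mass greater than $\eps_1$, put $\mu$ at the atom and let $\Sigma\to0$. Then $z-a$ stays above a positive constant and $T\to\infty$, so $M_1$ is unbounded below. This is the calculation in Section 5 of \cite{kmb17}, and it applies to empirical distributions too. Below $\eps_1$ we need a quantitative statement.

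\begin{lem}\label{lem:dpd}
Let $\eps<\eps_1$. Then $M_1$ attains its minimum, and its minimizers lie in a compact set that does not depend on $\Delta$. This remains true if $\Delta$ is the zero measure. Every minimizer satisfies
\[
\frac\rho{1+\rho}\le\frac{\omega}{(1-\sqrt{\eps/\eps_1})^2}.
\]
\end{lem}
\begin{proof}
Let $\beta=\eps/\eps_1$. We have $z\le(1-\eps)z_*+a\beta$, and H\"older's inequality gives $z_*\le T^{a-1}$. Where $M_1(\theta)\le M_1(\theta_*)$,
\begin{equation}\label{eq:sub}
0<1-\eps-a\le T(z-a)\le(1-\eps)T^a-a(1-\beta)T .
\end{equation}
So $z_*\ge a(1-\beta)$ and $T^a\ge1-\eps-a$ there, and \eqref{eq:compact} applies.

If $T>1$, then \eqref{eq:sub} and $a\le1/2$ give
\[
(1-\beta)T-1\le(T^a-1)/a\le2(\sqrt T-1).
\]
Thus $(\sqrt T-1)^2\le\beta T$, that is, $T\le(1-\sqrt\beta)^{-2}$. By \eqref{eq:sub} again, in all cases $z\ge(1-\eps)/\max(T,1)\ge(1-\eps)(1-\sqrt\beta)^2$. Finally, $\rho/(1+\rho)\le(1-\eps)\omega/z$ by \eqref{eq:ident}.
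\end{proof}

\begin{table}[h]
\centering
\caption{The breakdown level $\eps_0$ of the best LDPD root, with the DPD level $\eps_1$ in parentheses.}\label{tab}
\begin{tabular}{lccc}\toprule
&$\alpha=0.1$&$\alpha=0.5$&$\alpha=1$\\\midrule
$d=1$&0.786 (0.087)&0.386 (0.272)&0.214 (0.354)\\
$d=10$&0.294 (0.056)&0.017 (0.044)&0.002 (0.016)\\\bottomrule
\end{tabular}
\end{table}

\begin{rem}
Table \ref{tab} shows that neither divergence dominates the other. A value of $\eps_0$ above $1/2$ is possible because the best root is chosen with knowledge of $\theta_*$. Theorem \ref{thm:exist} also limits every rule for choosing among LDPD roots: above $\eps_0$ there may be nothing to choose.
\end{rem}

\section{The Chain Algorithm}\label{sec:chain}
Let $M_{n,\lambda}$ be the objective \eqref{eq:bridge} computed from the empirical distribution of $n$ independent observations from $G$. Take a grid in $[0,1]$ that contains both end points and whose mesh tends to zero as $n\to\infty$. The chain starts at a global minimizer of $M_{n,1}$. At each lower grid point it moves to the local minimizer of $M_{n,\lambda}$ nearest to its current position, in either Kullback--Leibler divergence or Euclidean distance. Write $\hat\theta_n(\lambda)$ for its position at $\lambda$.

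\begin{defi}
The chain is \emph{correct} at $(\theta_*,G)$ if $M_0$ has a unique local minimizer nearest to $\theta_*$ and, for every such sequence of grids, almost surely the chain is defined for all large $n$ and $\hat\theta_n(0)$ converges to that minimizer.

The distribution $G$ is \emph{regular}, with path $(\theta_\lambda)$, if $\lambda\mapsto\theta_\lambda$ is continuous on $[0,1]$, each $\theta_\lambda$ is a nondegenerate local minimizer of $M_\lambda$, and $\theta_1$ is the unique global minimizer of $M_1$.
\end{defi}

We use two standard consequences of the implicit function theorem.

\emph{Continuation.} Suppose that an objective and its first two derivatives depend continuously on a parameter in a compact rectangle $U$, and let $\mathcal O$ be open in $U\times\Theta$. If the stationary points in $\mathcal O$ form a compact set and all have nonsingular Hessians, their number is the same for every value of the parameter. If that number is one, the point depends continuously on the parameter.

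\emph{Persistence.} Let $(\theta_\lambda)$ be a continuous path of nondegenerate local minimizers of $M_\lambda$. Suppose that $M^{(n)}_\lambda\to M_\lambda$ in $C^2$ on compact sets, uniformly in $\lambda$. Then there is $h>0$ such that, for large $n$, each $M^{(n)}_\lambda$ has exactly one stationary point within distance $h$ of $\theta_\lambda$. These points form a continuous path of nondegenerate local minimizers, which converges uniformly to $(\theta_\lambda)$. Suppose also that $\theta_1$ is the unique global minimizer of $M_1$, and that the global minimizers of $M_1^{(n)}$ exist and stay in a compact set. Then for large $n$ the new path starts at the unique global minimizer of $M_1^{(n)}$.

\begin{lem}\label{lem:track}
If $\eps<\eps_1$ and $G$ is regular with path $(\theta_\lambda)$, then almost surely the chain is defined for all large $n$ and $\hat\theta_n(\lambda)-\theta_\lambda\to0$ uniformly over the grid. For $\lambda=0$ and $\lambda=1$, $\sqrt n(\hat\theta_n(\lambda)-\theta_\lambda)$ is asymptotically normal.
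\end{lem}
\begin{proof}
Let $z_n$ be the empirical version of $z$. Each function $e^{-s}$ is a mixture of indicators of ellipsoids, and ellipsoids form a Vapnik--Chervonenkis class. Hence $\sup_\theta|z_n-z|\to0$ almost surely. For large $n$, on the set where $M_{n,1}\le M_{n,1}(\theta_*)$, we therefore have $T(z_n-a)\ge c$ and $z_n-a\le z_*-c$ with a fixed $c>0$. This gives $z_*\ge c$ and $T^a\ge Tz_*\ge c$. By \eqref{eq:compact}, the global minimizers of $M_{n,1}$ exist and stay in a compact set.

The first three derivatives of $e^{-s}$ in $\theta$ are bounded uniformly in $x$ and locally uniformly in $\theta$. The uniform law of large numbers thus gives the convergence required for persistence. Points of the sample path at consecutive grid values differ by $o(1)$, while all other stationary points stay a fixed distance away. By induction, the chain follows the sample path. Lastly, $\nabla M_{n,\lambda}(\theta_\lambda)$ is a smooth function of averages of bounded variables. The central limit theorem and a Taylor expansion give asymptotic normality.
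\end{proof}

We first settle the case that motivated the conjecture, in which the outliers are far away.

\begin{thm}[Remote Contamination]\label{thm:remote}
Fix $\theta_*$ and $\eps<\eps_1$, and let $\Delta_k(A)\to0$ for every bounded set $A$. Then the chain is correct at $(1-\eps)F_*+\eps\Delta_k$ for all large $k$, and its limit tends to $\theta_*$ as $k\to\infty$. If $\eps>\eps_1$, the chain is not correct for any point mass $\Delta$, however remote.
\end{thm}
\begin{proof}
First replace $\Delta$ by the zero measure, so that \eqref{eq:clean} holds at all stationary points. If $\tau>a$, then $z<1$, contrary to \eqref{eq:tau}. So $\tau\le a$ and $z\ge1-\eps>a$. It follows that $\chi\ge0$ and $\tau\ge a\{1-\alpha\eps/(1-\eps)\}>0$. The stationary points thus stay in a compact set, and $\mathcal H(q)\ge(1-\tau)\|q\|^2$ at each of them. Continuation from $\eps=0$ shows that each $M_\lambda$ has exactly one. At $\lambda=1$ it is the global minimizer, by Lemma \ref{lem:dpd}. At $\lambda=0$ it is $\theta_*$.

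The objectives for $\Delta_k$ converge to these objectives in $C^2$ on compact sets. By persistence and Lemma \ref{lem:dpd}, the contaminated distribution is regular for large $k$, and the end of its path tends to $\theta_*$. All its LDPD stationary points in the compact set $\{K(\theta_*,\cdot)\le1\}$ tend to $\theta_*$. For large $k$ the end of the path is therefore the only one in that set. Now apply Lemma \ref{lem:track}.

If $\eps>\eps_1$ and $\Delta$ is a point mass, $M_{n,1}$ is almost surely unbounded below for large $n$, and the chain has no starting point.
\end{proof}

\section{The Chain under Arbitrary Contamination}\label{sec:pos}
Put
\[
\xi=\rho/\rho_0,\qquad \gamma=\omega(1+\alpha d).
\]
We call a stationary point \emph{principal} if $\xi<1$. The plan is to show that no stationary point can cross the boundary $\xi=1$, and that none can degenerate on the principal side. In this section $C$, $c$ and the constants in $O(\cdot)$ are absolute.

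\begin{lem}\label{lem:apriori}
Suppose that $\omega<\omega_0$, $\omega\le1/2$ and $\omega/(1-\omega)<\rho_0$. Then no stationary point of any $M_\lambda$ has $\xi=1$, and each principal one satisfies one of the following:
\begin{enumerate}[label=(\Alph*)]
\item $1<z\le1+O(\omega)$, \ $\tau=a\{1+O(\alpha\omega)\}$ \ and \ $\rho W\le\omega/(1-\omega)$;
\item $z\le1$, \ $\tau\le a$ \ and \ $z_*\ge e^{-\xi}$.
\end{enumerate}
If $\gamma$ is below a sufficiently small absolute constant, the hypotheses hold, and every principal stationary point satisfies
\begin{equation}\label{eq:small}
\rho W=\omega\{1+O(\gamma)\},\qquad \tau=a\{1+O(\alpha\gamma)\},\qquad \Gamma=\frac{2\rho\E s^2}{\tau(1-\tau)}+O(\gamma).
\end{equation}
\end{lem}
\begin{proof}
Let $z>1$. Then $\tau\ge a$ by \eqref{eq:tau}, and \eqref{eq:ident} gives $\rho W\le\omega(1+\rho)\le\omega(1+\rho W)$. Thus $\rho\le\rho W\le\omega/(1-\omega)<\rho_0$. Since $\E s\le W$, we get $\alpha D=O(\omega)$. Lemma \ref{lem:key}(c) gives $z\le(1+\rho)e^{\alpha D/2}=1+O(\omega)$, and (A) follows from \eqref{eq:tau}.

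Let $z\le1$ and $\xi\le1$. Then $\tau\le a$, and Lemma \ref{lem:key}(b) gives $z_*\ge\{1-2\xi/(d+2)\}^{d/2}$. If $\xi=1$, this implies $\omega\ge\rho_0z_0=\omega_0$, which is excluded. The inequality $-\log(1-x)\le x/(1-x)$ now gives (B).

We have $\eps\le\omega\le\gamma$ and $\omega/\rho_0\le3\gamma/2$, so the hypotheses hold for small $\gamma$. In both cases $\rho W\le e\omega$, whence $\xi=O(\gamma)$ and $z=1+O(\gamma)$. The first two estimates in \eqref{eq:small} follow from \eqref{eq:ident} and \eqref{eq:tau}. Also $\chi\ge0$, because $z>1/2\ge a$. The first and third terms in the braces of \eqref{eq:Gamma} contribute $O(\alpha\rho d+\rho W)=O(\gamma)$.
\end{proof}

\begin{thm}[Arbitrary Contamination]\label{thm:pos}
There are absolute constants $C_1,C_2,\gamma_1>0$ with the following property. Suppose that one of these conditions holds:
\begin{enumerate}[label=(R\arabic*)]
\item $\alpha^2d\ge C_1$ and $\eps<\eps_0$;
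\item $\alpha^2d<C_1$, \ $\gamma\le\gamma_1$ \ and \ $\omega\le(1-C_2\gamma)\dfrac{e^2}8a(1-a)$.
\end{enumerate}
Then, for every $\theta_*$ and every $\Delta$, each $M_\lambda$ has exactly one principal stationary point $\theta_\lambda$, the distribution $G$ is regular with path $(\theta_\lambda)$, and the chain is correct. The limit $\theta_0$ lies in a compact set that does not depend on $\Delta$. With a constant $L$ depending only on $\alpha$ and $d$,
\begin{equation}\label{eq:latent}
K(\theta_*,\theta_0)^{1/2}\le L\eps\int\exp\left\{-(x-\mu_*)^\top\Sigma_*^{-1}(x-\mu_*)/L\right\}d\Delta(x).
\end{equation}
\end{thm}

Inequality \eqref{eq:latent} bounds the bias by the overlap of $\Delta$ with a power of $f_{\theta_*}$. In this range it confirms the second half of the conjecture.

\begin{proof}
We choose $C_1$ and $C_2$ large and then $\gamma_1$ small. Both conditions persist when $\eps$ is decreased. Steps 1 and 2 show that every principal stationary point satisfies
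\begin{equation}\label{eq:goal}
\Gamma<1,\qquad D\le3/4,\qquad \tau\ge a/2,\qquad\tau(1+\rho)\le2/3 .
\end{equation}

\emph{Step 1: condition (R2).} Use \eqref{eq:small} together with $s^2\le4e^{-2}e^s$ and $s\le e^{-1}e^s$. This gives
\[
\Gamma\le\frac{8\omega\{1+O(\gamma)\}}{e^2a(1-a)}+O(\gamma)\le1-C_2\gamma+O(\gamma),\qquad
D\le\frac{2\omega}{ea}\{1+O(\gamma)\}\le\frac e4+O(\gamma).
\]
So \eqref{eq:goal} holds when $\gamma>0$. When $\gamma=0$ we have $\Gamma=0$.

\emph{Step 2: condition (R1).} Put $\delta=1/(\alpha^2d)\le1/C_1$. We have $d\ge2$, $z_0\le1/2$, $\rho_0\le2\alpha\delta$ and $\eps\le\omega<\rho_0/2$. So Lemma \ref{lem:apriori} applies. In case (A), $\xi W\le1/2+O(\delta)$ and $\tau=a\{1+O(\delta)\}$.

In case (B) we must allow $\xi$ to be arbitrarily close to $1$. Put
\[
v=\frac{(d+2)(a-\tau)}{2(1-a)}\ge0 .
\]
By \eqref{eq:key} and Bernoulli's inequality,
\begin{equation}\label{eq:bern}
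z_*\ge\left\{1-\frac{2(\xi-v)}{d+2}\right\}^{d/2}=z_0\left\{1+\frac{2(1-\xi+v)}d\right\}^{d/2}\ge z_0(2-\xi+v).
\end{equation}
Since $z_*\le1/(1-\eps)$, this shows that $v=O(1)$, and again $\tau=a\{1+O(\delta)\}$. Since $\rho Wz_*=\omega<\rho_0z_0$, it also shows that $\xi W(2-\xi+v)<1$. Consequently
\begin{equation}\label{eq:quad}
\xi(W-1+v)<(1-\xi)^2 .
\end{equation}

In both cases $\xi W\le1$. Hence $D=O(\delta)$, and the last three conditions in \eqref{eq:goal} hold. Moreover
\begin{equation}\label{eq:G2}
\Gamma\le\frac{\tau\xi}{\alpha(1-\tau)}+C\delta\xi\big(\E s^2+\sqrt{\E s}\big)+\frac{d\max(-\chi,0)}{2\tau(1-\tau)} .
\end{equation}
In case (A), $\chi\ge0$, and so $\Gamma\le1/2+O(\delta)$.

In case (B), the first term of \eqref{eq:G2} is at most $\xi$. We have $\E s\le W-1$ and $\E s^2\le2(W-1)$, so by \eqref{eq:quad} the second term is $O(\delta)(1-\xi)$. The third term vanishes unless $z<a$. In that event $1/2>z\ge(1-\eps)e^{-\xi}$, so $\xi\ge2/3$, and \eqref{eq:quad} gives $v\le(1-\xi)/2$. Eliminating $p$ from \eqref{eq:tau},
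\[
-\chi=(\alpha-\tau)(a-\tau)\frac{a-z}{a(1-z)}\le(\alpha-\tau)(a-\tau).
\]
The third term is therefore at most $v(\alpha-\tau)/\tau=v\{\alpha+O(\delta)\}\le3(1-\xi)/4$. Altogether
\[
\Gamma\le\xi+\{3/4+O(\delta)\}(1-\xi)<1 .
\]

\emph{Step 3: the path.} By \eqref{eq:goal} and Lemma \ref{lem:key}(a), $I/4\preceq S\preceq(1+\rho)I$, $I-\tau S\succeq I/3$ and $|m|\le1$. Thus the $r_j$, their reciprocals and $u$ are bounded. So all principal stationary points lie in one compact subset of $\Theta$, for all $\lambda$, all $\Delta$ and all contamination levels in $[0,\eps]$. They are nondegenerate local minimizers by Lemma \ref{lem:key}(d).

Fix $\Delta$. As $\lambda$ and the contamination level vary, the principal stationary points form a closed set, because $\xi=1$ never occurs at a stationary point. At level zero there is exactly one. By continuation there is exactly one at level $\eps$, and it is continuous in $\lambda$.

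Next, $\eps/\eps_1\le\omega/a$, which is at most $2\delta$ under (R1) and at most $e^2/8<1$ under (R2). By Lemma \ref{lem:dpd}, $M_1$ has a global minimizer. Every such minimizer has $\xi\le1/2+O(\sqrt\delta)$ under (R1) and $\xi=O(\gamma)$ under (R2). It is therefore principal and equals $\theta_1$. So $G$ is regular, and by Lemma \ref{lem:track} the chain converges to $\theta_0$.

\emph{Step 4: the bias.} At $\theta_0$ we have $\tau=a$. If $\sigma_j$ are the eigenvalues of $S$, Lemma \ref{lem:key}(a) gives $r_j-1=(\sigma_j-1)/(1-a\sigma_j)$, $r_j\ge1/8$ and $|u|\le3|m|$. Also $|m|^2\le\rho D$. Hence
\begin{equation}\label{eq:Kbound}
K(\theta_*,\theta_0)\le C\{\tr(S-I)^2+|m|^2\}\le C(d\rho^2+D^2).
\end{equation}
On the compact set of Step 3, $\rho$ and $D$ are at most a multiple of $\eps\int(1+s)e^{-s}d\Delta$. The multiple depends only on $\alpha$ and $d$, and \eqref{eq:latent} follows from the bounds on $r_j$ and $u$.

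\emph{Step 5: $\theta_0$ is the nearest root.} Let $\theta$ be a local minimizer of $M_0$ with $K=K(\theta_*,\theta)\le K(\theta_*,\theta_0)$. It suffices to prove that $\theta$ is principal. For $\psi=r-1-\log r$ we have $r-1\le\sqrt{2\psi}+\psi$, because $\log(1+x+x^2/2)\le x$ for $x\ge0$. By \eqref{eq:gauss} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:zK}
-\log z_*\le\frac a2\sum_j(r_j-1)+\frac\alpha2|u|^2\le\alpha\big(\sqrt{dK}+K\big).
\end{equation}

Under (R2), \eqref{eq:Kbound} gives $K\le C(1+C_1)$, and $\alpha\sqrt d\le\sqrt{C_1}$. So $z_*$ is bounded below by a positive number depending only on $C_1$. Then $\xi\le\omega/(\rho_0z_*)\le3\gamma/(2z_*)<1$ if $\gamma_1$ is small enough.

Under (R1), \eqref{eq:Kbound} gives $K=O(\delta)$. So $z_*\ge c$ by \eqref{eq:zK}, and $\xi W=O(1)$. Suppose that $\xi\ge1$. By Lemma \ref{lem:key}(e) and $\E s\le W-1$,
\begin{equation}\label{eq:last}
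\xi-1\le3\alpha D\le C\delta\,\xi(W-1).
\end{equation}
In particular $\xi\le3/2$. Then $\alpha\rho<1$, and \eqref{eq:bern} is valid with $v=0$. It gives $\xi W(2-\xi)<1$, that is, $\xi(2-\xi)(W-1)<(\xi-1)^2$. Hence $\xi(W-1)<2(\xi-1)^2\le\xi-1$. This contradicts \eqref{eq:last} once $C\delta\le1$.
\end{proof}

\section{Failure of the Conjecture}\label{sec:neg}
Above $\eps_0$ or $\eps_1$ the chain can fail because one of its ends does not exist. We now show that it can fail when both ends exist and the path between them is regular. The example also shows that the constant $e^2/8=0.923\ldots$ in (R2) cannot be increased.

\begin{thm}\label{thm:fail}
Fix $w\in(e^2/8,1)$, and define $\eps$ by $\omega=w\alpha$. If $\alpha^2d$ is sufficiently small, there is a distribution $\Delta$ with a smooth density for which the following hold, with $F_*=N_d(0,I)$.
\begin{enumerate}[label=(\alph*)]
\item We have $\eps<\eps_1$, and $G$ is regular. In particular, the minimum DPD estimator is asymptotically normal, and the chain converges almost surely to a local minimizer $\theta_0$ of $M_0$.
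\item Another nondegenerate local minimizer of $M_0$ is strictly nearer to $\theta_*$ than $\theta_0$.
\end{enumerate}
\end{thm}
\begin{proof}
All limits are taken as $\alpha^2d\to0$, and constants may depend on $w$. We have $\alpha\to0$, $\gamma\to0$ and $\eps/\eps_1\to w<1$.

\emph{Step 1: a scalar problem.} For $s>0$ and $0\le w'\le w$ put
\[
g_{w'}(s)=\frac1s-2w'e^{-s},\qquad\text{so that}\qquad s^2g_{w'}'(s)=2w's^2e^{-s}-1 .
\]
We have $sg_{w'}(s)\in[1-2/e,1]$. Since $w>e^2/8$, the function $g_w$ decreases from $+\infty$, then increases to a local maximum, and then decreases to $0$. Choose $Y$ with $1/Y$ slightly below that local maximum. The function
\[
\ell(s)=\tfrac12(\log s-s/Y)+we^{-s},\qquad \ell'=\tfrac12(g_w-1/Y),
\]
then has exactly two local maximizers $s_1<s_2$, and $g_w'(s_i)<0$. As $1/Y$ increases to the local maximum of $g_w$, the difference $\ell(s_2)-\ell(s_1)$ has a negative limit. We may therefore fix $Y$ so that $s_1$ is the unique global maximizer. Note that $s_i/Y=s_ig_w(s_i)<1$.

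\emph{Step 2: reduction to the scalar problem.} Let $\omega=w'\alpha$, and let $\Delta$ be a point mass at $x$ with $\alpha|x|^2/2=Y'$. Now $H$ is a point mass at some $y$, and $s=\tau|y|^2/2$ is a number. The following estimates hold at all principal stationary points, uniformly in $\lambda$, in $w'\in[0,w]$ and in $Y'$ from a compact subset of $(0,\infty)$. By \eqref{eq:small},
\[
\rho=\alpha w'e^{-s}\{1+o(1)\},\qquad\tau=a\{1+o(\alpha)\}.
\]
By Lemma \ref{lem:key}(a), $m=-\rho y$ and $S=(1+\rho)(I-\rho yy^\top)$. The eigenvalue of $S$ along $y$ is $1-2w'se^{-s}+o(1)>1/4$, and the other eigenvalues equal $1+\rho$. The squared Mahalanobis distance of the atom from $F_*$ is $2Y'/\alpha$. Computing it in standardized coordinates by Lemma \ref{lem:key}(a) gives $Y'=s\{1+o(1)\}/(1-2w'se^{-s})$. Thus $s$ stays in a compact subset of $(0,\infty)$, and
\begin{equation}\label{eq:limit}
g_{w'}(s)=1/Y'+o(1),\qquad \Gamma=1+s^2g'_{w'}(s)+o(1).
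\end{equation}
Lemma \ref{lem:key}(a) also gives
\begin{equation}\label{eq:eig}
r_1=s/Y'+o(1),\qquad r_j=1+O(\alpha)\quad(j\ge2),\qquad|u|^2=O(\alpha).
\end{equation}

\emph{Step 3: two paths.} Choose disjoint compact intervals $I_i$ with $s_i$ in the interior and $g_w'<0$ on $I_i$. Then $g_{w'}'\le g_w'<0$ on $I_i$ for all $w'\le w$. Fix $i$, and let $w'$ run from $0$ to $w$ with $Y'=1/g_{w'}(s_i)$. Take $\alpha^2d$ small. By \eqref{eq:limit}, no principal stationary point has $s$ at an end point of $I_i$, and those with $s\in I_i$ have $\Gamma<1$. They stay in a compact set by \eqref{eq:eig}, and $\xi=1$ is excluded by Lemma \ref{lem:apriori}.

At $w'=0$ the only stationary point is $\theta_*$, where $s=Y'=s_i$. By continuation, at $w'=w$ and $Y'=Y$ each $M_\lambda$ has exactly one principal stationary point $\theta^{(i)}_\lambda$ with $s\in I_i$. It is a nondegenerate local minimizer, it is continuous in $\lambda$, and its value of $s$ tends to $s_i$.

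\emph{Step 4: the DPD starts on the wrong path.} By Lemma \ref{lem:dpd}, global minimizers of $M_1$ exist and have $\rho=O(\alpha)=o(\rho_0)$. So they are principal. We evaluate the objective at principal stationary points, using \eqref{eq:gauss} and \eqref{eq:eig}. First, $\log T=O(\alpha+\alpha^2d)=o(1)$. For $j\ge2$,
\[
\alpha\log r_j-\log\{1+a(r_j-1)\}=O(\alpha^3),
\]
and $d\alpha^3=o(\alpha)$. Hence $Tz_*=1+\frac\alpha2(\log r_1-r_1+1)+o(\alpha)$. It follows that
\[
T(z-a)=(1-\eps)(1+\rho)Tz_*-aT=\text{const}+\alpha\ell(s)+o(\alpha),
\]
where the constant does not depend on the stationary point. Every global minimizer of $M_1$ therefore has $s=s_1+o(1)$, and so equals $\theta_1^{(1)}$. Thus $G$ is regular with path $(\theta_\lambda^{(1)})$.

On the other hand, \eqref{eq:gauss} and \eqref{eq:eig} give
\[
K(\theta_*,\theta_0^{(i)})\to\tfrac12\{s_i/Y-1-\log(s_i/Y)\}.
\]
This limit is smaller for $i=2$, because $s_1/Y<s_2/Y<1$.

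Finally, fix $\alpha$ and $d$, and replace the point mass by $N_d(x,\sigma^2I)$ with $\sigma$ small. By persistence and Lemma \ref{lem:dpd}, both paths, the regularity of $G$ and the strict inequality survive. Lemma \ref{lem:track} completes the proof.
\end{proof}

\begin{rem}
The counterexample does not depend on our choice of distance. For $d=1$ the two roots have means tending to $0$ and variances tending to $Y/s_1>Y/s_2>1$, while the true variance is $1$. The chain returns the larger variance. The proportion of contamination is about $w\alpha$, which can be made as small as we please.
\end{rem}

\section{The Range of Validity and its Optimality}\label{sec:range}
Let $\ech=\ech(\alpha,d)$ be the supremum of the levels $\eps$ at which the chain is correct for all $\theta_*$ and all $\Delta$. These levels form an interval, since $\Delta$ may itself contain a multiple of $F_*$.

\begin{thm}[Range of Validity of the Chain]\label{thm:main}
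There are absolute constants $c,C_1>0$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item For all $d\ge1$ and $\alpha\in(0,1]$, \ $c\min(\eps_0,\eps_1)\le\ech\le\min(\eps_0,\eps_1)$.
\item If $\alpha^2d\ge C_1$, then $\ech=\eps_0$.
\item As $\alpha^2d\to0$, \ $\ech/\eps_1\to e^2/8$.
\item As $d\to\infty$, \ $d\,\sup_\alpha\ech(\alpha,d)\to e/4$, and this limit is attained along $\alpha=2/d$.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bound in (a) follows from Theorems \ref{thm:exist} and \ref{thm:remote}. Together with Theorem \ref{thm:pos} under (R1), it gives (b). If $\alpha^2d<C_1$, take $\omega=c'\alpha$. Then $\gamma\le c'(1+C_1)$ and $a(1-a)\ge\alpha/4$, so (R2) holds for a small absolute $c'$. The corresponding $\eps$ is at least $c'\eps_1/2$, which completes (a).

If $\alpha^2d\to0$ and $\omega=w\alpha$, then $\gamma\to0$ and $\eps/\eps_1\to w$. Condition (R2) eventually holds if $w<e^2/8$, and Theorem \ref{thm:fail} applies if $e^2/8<w<1$. This proves (c).

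By (c), $\ech=\{1+o(1)\}(e^2/8)\alpha e^{-\alpha d/2}$ uniformly in $\alpha\le d^{-3/4}$. The function $\alpha e^{-\alpha d/2}$ attains its maximum $2/(ed)$ at $\alpha=2/d$. For $\alpha>d^{-3/4}$ we have $\ech\le\eps_1\le(1+d^{-3/4})^{-d/2}=o(1/d)$. This proves (d).
\end{proof}

It is natural to ask whether other weights, or another bridge, would do much better. They cannot, if the selected root is to move continuously with the outliers. The trace inequality in the next proof is the one behind the classical breakdown bound for multivariate $M$-estimators (\citealp{mar76}; \citealp[Section 5.5]{hrrs86}). Redescending estimators escape that bound by choosing among several roots \citep{lop89}. The topological step shows that a continuous choice does not escape it.

\begin{thm}[A Limit for Continuous Root Selection]\label{thm:barrier}
Let $F$ be any distribution on $\R^d$, and let $G_x=(1-\eps)F+\eps\delta_x$, where $\delta_x$ is the point mass at $x$. Let $h\ge0$ be measurable with $0<\sup_{r>0}r^2h(r)<\infty$. Suppose that $x\mapsto(\mu_x,\Sigma_x)$ is a continuous map from $\R^d$ into a compact subset of $\Theta$, and that for every $x$ the matrix
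\[
A_x=\int h(|y|)\,yy^\top\,dG_x(x'),\qquad y=\Sigma_x^{-1/2}(x'-\mu_x),
\]
is a multiple of the identity. Then $\eps\le1/d$.
\end{thm}
\begin{proof}
By Brouwer's theorem, the bounded continuous map $x\mapsto\mu_x$ has a fixed point. The continuous function $|\Sigma_x^{-1/2}(x-\mu_x)|$ vanishes there and is unbounded. It therefore takes every value $r>0$. Choose $x$ where it equals $r$, and let $b$ be the unit vector in the direction of $\Sigma_x^{-1/2}(x-\mu_x)$. Then
\[
\eps r^2h(r)\le b^\top A_xb=\frac{\tr A_x}d\le\frac1d\sup_{r'>0}r'^2h(r').
\]
Take the supremum over $r$.
\end{proof}

\begin{rem}
By Lemma \ref{lem:stat}, every stationary point of a bridge objective satisfies the hypothesis on $A_x$ with $h(r)=e^{-\alpha r^2/2}$. The usual smooth $S$-functionals satisfy it with their own weights \citep{lop89}. In the range of Theorem \ref{thm:pos}, the limit of the chain is bounded, and by continuation it is continuous in $x$. So the chain with $\alpha=2/d$ is a selection of the kind considered in Theorem \ref{thm:barrier}. It asymptotically attains the fraction $e/4\approx0.68$ of the bound, while keeping the small latent bias \eqref{eq:latent}.
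\end{rem}

\section{Concluding Remarks}\label{sec:con}
In the normal model the chain algorithm does what was conjectured for every form of contamination, but only up to a definite level. When $\alpha^2d$ is large, that level is set by inner contamination, which destroys the desired root itself, and no rule for selecting roots can do better. When $\alpha^2d$ is small, the level is set by outliers at a distance of order $\alpha^{-1/2}$. They create a second root, and the DPD can start the chain on the path that leads to it. In the second regime a bounded root exists far beyond the level at which the chain fails. By Theorem \ref{thm:barrier}, any rule that keeps hold of such a root beyond $1/d$ must jump as the outliers move.

Several questions remain. For intermediate values of $\alpha^2d$ we have determined $\ech$ only up to an absolute factor, and we have not made the constants numerical. The statements about samples are asymptotic in $n$ for fixed $d$. The positive results concern the normal model, and it would be of interest to find the counterpart of \eqref{eq:key} for other exponential families.

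\begin{thebibliography}{99}

\bibitem[Basu et~al.(1998)]{bhhj98}
Basu, A., Harris, I.~R., Hjort, N.~L., and Jones, M.~C. (1998).
Robust and efficient estimation by minimising a density power divergence.
\emph{Biometrika}, 85:549--559.

\bibitem[Clarke(1983)]{clarke83}
Clarke, B.~R. (1983).
Uniqueness and Fr\'echet differentiability of functional solutions to maximum likelihood type equations.
\emph{Ann. Statist.}, 11:1196--1205.

\bibitem[Fujisawa(2013)]{fuji13}
Fujisawa, H. (2013).
Normalized estimating equation for robust parameter estimation.
\emph{Electron. J. Stat.}, 7:1587--1606.

\bibitem[Fujisawa and Eguchi(2008)]{fe08}
Fujisawa, H. and Eguchi, S. (2008).
Robust parameter estimation with a small bias against heavy contamination.
\emph{J. Multivariate Anal.}, 99:2053--2081.

\bibitem[Hampel et~al.(1986)]{hrrs86}
Hampel, F.~R., Ronchetti, E.~M., Rousseeuw, P.~J., and Stahel, W.~A. (1986).
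\emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley, New York.

\bibitem[Jones et~al.(2001)]{jhhb01}
Jones, M.~C., Hjort, N.~L., Harris, I.~R., and Basu, A. (2001).
A comparison of related density-based minimum divergence estimators.
\emph{Biometrika}, 88:865--873.

\bibitem[Kanamori and Fujisawa(2015)]{kf15}
Kanamori, T. and Fujisawa, H. (2015).
Robust estimation under heavy contamination using unnormalized models.
\emph{Biometrika}, 102:559--572.

\bibitem[Kobayashi(2025)]{kob25}
Kobayashi, M. (2025).
A unified representation of density-power-based divergences reducible to M-estimation.
arXiv:2501.16287.

\bibitem[Kuchibhotla et~al.(2017)]{kmb17}
Kuchibhotla, A.~K., Mukherjee, S., and Basu, A. (2017).
Statistical inference based on bridge divergences.
arXiv:1706.05745.

\bibitem[Lopuha\"a(1989)]{lop89}
Lopuha\"a, H.~P. (1989).
On the relation between S-estimators and M-estimators of multivariate location and covariance.
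\emph{Ann. Statist.}, 17:1662--1683.

\bibitem[Maronna(1976)]{mar76}
Maronna, R.~A. (1976).
Robust M-estimators of multivariate location and scatter.
\emph{Ann. Statist.}, 4:51--67.

\bibitem[Roy et~al.(2026)]{roy26}
Roy, S., Basu, S., Ghosh, A., and Basu, A. (2026).
Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators.
arXiv:2607.04343.

\bibitem[Tatsuoka and Tyler(2000)]{tt00}
Tatsuoka, K.~S. and Tyler, D.~E. (2000).
On the uniqueness of S-functionals and M-functionals under nonelliptical distributions.
\emph{Ann. Statist.}, 28:1219--1243.

\bibitem[Windham(1995)]{wind95}
Windham, M.~P. (1995).
Robustifying model fitting.
\emph{J. Roy. Statist. Soc. Ser. B}, 57:599--609.

\bibitem[Zhang et~al.(2022)]{zmsx22}
Zhang, R., Mei, Y., Shi, J., and Xu, H. (2022).
Robustness and tractability for non-convex M-estimators.
\emph{Statist. Sinica}, 32:1295--1316.

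\end{thebibliography}
\end{document}
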